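# The price of covariate–error dependence in simultaneous inference for sparse longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying coefficient models are often fitted under the sole requirement that covariates and errors be uncorrelated at equal times. We determine what this generality costs. Each of $n$ subjects is observed, without measurement error, at a fixed number $m\ge2$ of independent random times. The coefficients have Hölder smoothness $r>1$. In the sense of fourth moments, the time-varying covariates have exact Hölder exponent $a\in(0,1]$ and the error has Hölder exponent $b\in(0,1]$. For all such $(a,b,r)$, taken as known, we find the minimax width of a simultaneous confidence band up to constant factors. Feedback from past errors to future covariates leaves the rate the same as under independence. Orthogonality at equal times alone costs a power of $n$ exactly when $b>1/2$ and $0<b-a<r/(2r+1-2b)$. For $(a,b,r)=(1/2,1,2)$, the optimal width rises from $n^{-1/2}\log n$ to $n^{-2/5}$. A band that is valid under the weaker assumption pays this power of $n$ even at a fixed Gaussian law with independent covariates and errors. The results also identify the exponents for which the local linear rate is optimal.

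*Keywords:* contemporaneous orthogonality; minimax lower bound; predetermined covariates; simultaneous confidence band; sparse longitudinal data; varying coefficient model

## 1. Introduction

In many cohort studies a subject is seen only a few times, on a schedule of his or her own. Some covariates, such as gender, are fixed. Others, such as blood pressure, evolve together with the response and may react to it. A standard description is

$$Y(t)=Z^T\mu(t)+X(t)^T\beta(t)+\varepsilon(t),\qquad 0\le t\le1, \tag{1.1}$$

where $Z$ is time-invariant and may contain an intercept, and $X(t)$ is time-varying. Write $V(t)=(Z^T,X(t)^T)^T$ and $\theta=(\mu^T,\beta^T)^T$. Questions about the shape of a coefficient are answered by a simultaneous confidence band (SCB), and the width of the band decides which features can be detected.

Cao, Liu and Zhou [6] constructed smooth SCBs for (1.1) from the local linear estimator, extending the theory for mean functions in [20]. A distinctive feature of their result is that the covariate and error processes may be dependent. The only orthogonality required is $E\{V(t)\varepsilon(t)\}=0$ for each $t$. Their band ignores within-subject dependence and has width of order $\{\log n/(nh)\}^{1/2}$ at bandwidth $h$. Once a bias of order $h^2$ is accounted for, the best width available to this construction is $(\log n/n)^{2/5}$, the classical uniform rate [18].

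It is natural to try to do better by comparing visits of the same subject. Pepe and Anderson [17] pointed out the obstacle: such comparisons usually need the error at one time to be orthogonal to the covariates at other times. The resulting efficiency loss has been studied in parametric models [8, 12], where it is a constant factor. To our knowledge, it was not known whether it can change a rate of convergence.

We show that it can, and compute the loss for all Hölder exponents $a,b\in(0,1]$ of the covariate and error trajectories. We assume a fixed number $m\ge2$ of visits and no measurement error. The findings are as follows.

1. With independent or merely predetermined covariates, the attainable width is governed by the regularity $b$ of the error. In the model of [6], $b$ must be replaced by $\min(a,b)$ in one of the two terms of the rate. The loss can be polynomial, and it spreads to the coefficients of the time-invariant covariates.
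2. The polynomial loss cannot be avoided by letting the data decide whether dependence is present.
3. In the model of [6], the local linear rate is optimal exactly when $\min(a,b)<1/2$ and $b-a\le1/2$. Elsewhere it can be improved, in some cases beyond $n^{-1/2}$.

The main tool is a Gaussian example in which $X(t)$ and $\varepsilon(t)$ are independent at each $t$ and all cross-covariances tend to zero. The response reacts to the fine fluctuations of the covariate but hardly at all to its coarse ones. On the coarse scales, the regression coefficient is produced by a small shift hidden in the covariate itself.

Several lines of work are related. The effect of within-subject correlation on the variance of kernel estimators, at the usual rate, is analyzed in [13, 19]. Minimax rates for mean functions, in classes that allow measurement error, are given in [2, 5, 16], and SCBs from sparse to dense designs in [4]. Closest to our treatment of rough covariates is the literature on spatial confounding [3, 7, 10]. In particular, Datta and Stein [7] characterize when a constant slope can be estimated consistently from one densely observed field, and estimate it by regressing differences on differences. We borrow that device, and splitting a covariate by frequency is also familiar from this literature. Those papers do not give minimax rates for sparse data or compare orthogonality conditions. We also use lagged instruments for differenced equations [1], telescoping over scales as in multilevel Monte Carlo [9], medians of means [15], and the second moment method for mixtures [11]. Theorem 3 is in the spirit of Low [14], with exogeneity in the role of smoothness.

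Section 2 states the results and Section 3 constructs the optimal bands. Section 4 presents the example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Theory and methods

Let $(V_i,Y_i,\varepsilon_i)$, $1\le i\le n$, be i.i.d. copies of jointly measurable processes satisfying (1.1). The dimensions of $Z$ and $X$ are fixed and positive. We observe $\{t_{ij},V_i(t_{ij}),Y_i(t_{ij})\}$ for $1\le j\le m$, with $m\ge2$ fixed. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Fix $r>1$, $a,b\in(0,1]$ and $L<\infty$, and put $\gamma=b-a$. We use the following conditions, for all $s,t\in[0,1]$.

**(B1)** The $t_{ij}$ are i.i.d. and independent of the processes. Their density $f$ on $[0,1]$ is $L$-Lipschitz and satisfies $1/L\le f\le L$.

**(B2)** Each component of $\theta$ has derivatives of orders $0,\dots,\lceil r\rceil-1$ bounded by $L$. The last of these is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

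**(B3)** $\|V(t)\|_4\le L$, $\|\varepsilon(t)\|_4\le L$, and $\Sigma(t):=E\{V(t)V(t)^T\}\succeq I/L$.

**(B4)** $\|X(t)-X(s)\|_4\le L|t-s|^a$ and $\|\varepsilon(t)-\varepsilon(s)\|_4\le L|t-s|^b$.

**(B5)** $E[\{X(t)-X(s)\}\{X(t)-X(s)\}^T]\succeq|t-s|^{2a}I/L$.

Conditions (B1)–(B3) parallel those of [6], where $r=2$. Condition (B4) describes the regularity of the trajectories and excludes independent measurement error. Condition (B5) says that the covariates are no smoother than $a$. Among the laws satisfying (B1)–(B5) we distinguish three nested models:

- $\mathcal P_{\rm ind}$: the process $\varepsilon$ is centered and independent of the process $V$.
- $\mathcal P_{\rm pre}$ (predetermined covariates): $E\{V(s)\varepsilon(t)\}=0$ whenever $s\le t$.
- $\mathcal P_{\rm con}$ (contemporaneous orthogonality, as in [6]): $E\{V(t)\varepsilon(t)\}=0$ for every $t$.

Strict exogeneity lies between the first two. The second model allows future covariates to respond to past errors.

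Fix $\alpha\in(0,1/2)$ and $0\le l<u\le1$. The minimax half-width of an SCB for $\beta$ is

$$w_n(\beta;\mathcal P)=\inf\Big\{w:\ \text{some }\hat\beta\text{ satisfies }\inf_{P\in\mathcal P}P\Big(\sup_{l\le t\le u}|\hat\beta(t)-\beta(t)|\le w\Big)\ge1-\alpha\Big\},$$

and $w_n(\mu;\mathcal P)$ is defined in the same way. Let

$$\rho_n(H)=\begin{cases}(\log n/n)^{r/(2r+1)},&0<H<1/2,\\ n^{-r/(2r+1)},&H=1/2,\\ (\log n/n)^{r/(2r+2-2H)},&1/2<H<1,\\ n^{-1/2}\log n,&H=1,\end{cases}\qquad \pi_n(\gamma)=\begin{cases}(\log n/n)^{r\gamma/(r+\gamma)},&\gamma>0,\\ \infty,&\gamma\le0.\end{cases}$$

Throughout, $L$ exceeds a constant that depends only on $a,b,r$ and the dimensions. The constants in $\asymp$ may depend on all fixed quantities.

**Theorem 1.** *Under (B1)–(B5), as $n\to\infty$,*

$$w_n(\beta;\mathcal P_{\rm ind})\asymp w_n(\beta;\mathcal P_{\rm pre})\asymp\rho_n(b)\wedge\pi_n(b-a), \tag{2.1}$$

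$$w_n(\beta;\mathcal P_{\rm con})\asymp\rho_n(a\wedge b)\wedge\pi_n(b-a). \tag{2.2}$$

*The lower bound in (2.2) holds already for Gaussian $(V,\varepsilon)$ such that $V(t)$ and $\varepsilon(t)$ are independent for each $t$.*

Comparing exponents shows that (2.2) exceeds (2.1) by a power of $n$ if and only if

$$b>1/2\qquad\text{and}\qquad0<b-a<\frac{r}{2r+1-2b}. \tag{2.3}$$

The exponents differ most at $(a,b)=(1/2,1)$, where the gap is $1/(4r+2)$.

Theorem 1 also says how far the rate of [6] can be improved under the orthogonality assumed there. The width $(\log n/n)^{r/(2r+1)}$ is optimal exactly when $a\wedge b<1/2$ and $b-a\le1/2$. If $a\wedge b=1/2$, only the logarithm can be removed. In all other cases the gain is polynomial. The optimal width is $o(n^{-1/2})$ exactly when $b-a>r/(2r-1)$.

One might expect the coefficients of time-invariant covariates to be unaffected, since $Z$ is orthogonal to the whole error trajectory in all three models. This is not so.

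**Theorem 2.** *Under (B1)–(B5),*

$$w_n(\mu;\mathcal P_{\rm ind})\asymp w_n(\mu;\mathcal P_{\rm pre})\asymp\rho_n(b),\qquad w_n(\mu;\mathcal P_{\rm con})\asymp\rho_n(b)\vee w_n(\beta;\mathcal P_{\rm con}).$$

So $\mu$ loses a power of $n$ in the same region (2.3). The next result shows that the loss is not confined to unfavorable laws, and it covers bands of random and varying width.

**Theorem 3.** *Assume (B1)–(B5) with $a<b$, and put $\bar w_n=\rho_n(a)\wedge n^{-r\gamma/(r+\gamma)}$. There is a Gaussian law $P_0\in\mathcal P_{\rm ind}$, not depending on $n$, with the following property. For each $\epsilon>0$ there is $c>0$ such that any sequence of bands $[\underline\beta_n,\overline\beta_n]$ for the first component $\beta_1$ with*

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P_{\rm con}}P\{\underline\beta_n\le\beta_1\le\overline\beta_n\text{ on }[l,u]\}\ge1-\alpha$$

*satisfies*

$$\liminf_{n\to\infty}P_0\Big\{\sup_{l\le t\le u}(\overline\beta_n-\underline\beta_n)(t)\ge c\bar w_n\Big\}\ge1-2\alpha-\epsilon.$$

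The quantity $\bar w_n$ has the order of (2.2) when $a\ge1/2$ or $b-a<1/2$, and is within a power of $\log n$ of it otherwise. Hence no preliminary test of exogeneity can recover the polynomial loss while preserving coverage.

## 3. Construction of the bands

Each optimal band is an estimator plus or minus a deterministic half-width. The estimators use only the first two visits of a subject, denoted by $T_1,T_2$.

Two devices recur. Put $B=\lceil24\log n\rceil$. Suppose that $B$ independent estimators are each within $w$ of a target with probability at least $3/4$. By Hoeffding's inequality, their coordinatewise median is within $w$ in every coordinate with probability at least $1-n^{-3}$. We call this the *median device*.

Next, let $\Theta$ be the ball in (B2), let $\Theta_n\subset\Theta$ be a finite $1/n$-net for $\|\cdot\|_\infty$, and let $\mathcal X=\{0,1/n,\dots,1\}$. Given values $\theta^*(x)$, $x\in\mathcal X$, let $\Pi\theta^*$ be an element of $\Theta_n$ closest to them in maximum norm. Then

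$$\|\Pi\theta^*-\theta\|_\infty\le2\max_{x\in\mathcal X}|\theta^*(x)-\theta(x)|+C/n. \tag{3.1}$$

The same notation is used for $\mu$ or $\beta$ alone. We describe the constructions for $x\le1/2$. For $x>1/2$, the weights and windows are reflected about $x$.

**The rate $\rho_n$.** Take $H=a\wedge b$ in $\mathcal P_{\rm con}$ and $H=b$ in $\mathcal P_{\rm pre}$, and put $h=\rho_n(H)^{1/r}$. Let $K$ be a bounded function supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Write $k_d(t)=d^{-1}K\{(t-x)/d\}$. For a small constant $\kappa\in(0,1/2]$, define weights $q$ and $W$ as follows.

- If $H<1/2$, let $q=k_h$ and $W=0$.
- If $H=1/2$, let $q(s)=2\cdot1\{h\le s-x\le h^{1/2}\}/\{(s-x)\log(1/h)\}$ and $W(s,t)=q(s)k_h(t)$.
- If $H>1/2$, let $h_j=2^jh$, and let $j_*$ be the largest $j$ with $h_j\le\kappa$. Put $q=k_{h_{j_*}}$ and $W(s,t)=\sum_{j=1}^{j_*}k_{h_j}(s)k_{h_{j-1}}(t)$.

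Use $\lfloor n/2\rfloor$ subjects to form pilot estimates from their first visits, on $\lceil n^{1/4}\rceil$ equal bins. Let $\tilde f$ be the histogram and $\tilde\Sigma$ the bin average of $VV^T$.

Given a current estimate $\tilde\theta\in\Theta$, put $e(t)=Y(t)-V(t)^T\tilde\theta(t)$ and $S(t)=V(t)e(t)$. Define

$$D(s,t)=\begin{cases}S(t)-S(s)&\text{in }\mathcal P_{\rm con},\\ V(s\wedge t)\{e(t)-e(s)\}&\text{in }\mathcal P_{\rm pre},\end{cases}\qquad \Psi(x)=\frac{q(T_1)S(T_1)}{\tilde f(T_1)}+\frac{W(T_1,T_2)D(T_1,T_2)}{\tilde f(T_1)\tilde f(T_2)}.$$

The two models differ only in $D$. In the first, the covariate is differenced too, and its roughness enters the variance.

Split a fresh subsample into $B$ groups of nearly equal size. Let $\hat\Psi(x)$ be the coordinatewise median of the group means of $\Psi(x)$, and update $\tilde\theta$ to $\Pi(\tilde\theta+\tilde\Sigma^{-1}\hat\Psi)$. Start from zero and perform $J=\lceil\varsigma\log_2n\rceil$ updates, where $\varsigma=(1-1/r)/2$. The $j$th update uses $n_j=\lfloor2^{j-J-2}n\rfloor$ new subjects. Call the result $\hat\theta$. If a pilot estimate is not invertible, set $\hat\theta=0$.

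**Proposition 1.** *For sufficiently small $\kappa$, there is $C$ such that $\|\hat\theta-\theta\|_\infty\le C\rho_n(H)$ with probability tending to one, uniformly over the corresponding model.*

**The rate $\pi_n$.** Suppose that $\gamma>0$. For a constant $\Lambda$, put

$$h=(\log n/n)^{\gamma/(r+\gamma)},\qquad d=\Lambda(\log n/n)^{r/(r+\gamma)}.$$

Select the subjects with $T_1\in[x,x+h]$ and $T_2-T_1\in[d,2d]$, and form $B$ disjoint groups of $k_0$ of them. Let $\Delta$ denote the increment from $T_1$ to $T_2$. In each group, regress $d^{-a}\Delta Y$ by least squares on

$$R=d^{-a}\big(\{(T_1-x)/h\}^j\Delta X\big)_{0\le j<r}.$$

Let $\beta^*(x)$ be the coordinatewise median of the coefficients belonging to $j=0$, and put $\check\beta=\Pi\beta^*$. Undefined estimates are set to zero.

**Proposition 2.** *Assume (B1)–(B5) and $a<b$, with no orthogonality condition. For suitable constants $k_0$, $\Lambda$ and $C$, we have $\|\check\beta-\beta\|_\infty\le C\pi_n(\gamma)$ with probability tending to one, uniformly over these laws.*

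## 4. An example

For $H\in(0,1]$, let $G_H$ be the centered stationary Gaussian process with unit variance and Matérn spectral density

$$s_H(\lambda)\propto(1+\lambda^2)^{-\nu-1/2},\qquad \nu=H\ \text{ if }H<1,\qquad\nu=5/4\ \text{ if }H=1.$$

Then $\|G_H(t)-G_H(s)\|_2\asymp|t-s|^H$ on $[0,1]$, and $G_{1/2}$ is the Ornstein–Uhlenbeck process.

Suppose that $a<b$. Let $g$ be a smooth function with $0\le g\le A<1$ and bounded derivative, and put $\delta=A^{1/\gamma}$. Write $G_a=G^-+G^+$, with independent summands whose spectral densities are

$$\frac{s_a(\lambda)}{1+\delta^2\lambda^2}\qquad\text{and}\qquad\frac{\delta^2\lambda^2s_a(\lambda)}{1+\delta^2\lambda^2}.$$

Let $\sigma^2=\operatorname{var}G^-(t)\le1$. Take $\xi\sim N(0,1)$ and $G_b$ independent of each other and of $G^\pm$, and set

$$X=G^-+G^++\sigma^2g\,\xi,\qquad\varepsilon=\xi+G_b-g\,G^-. \tag{4.1}$$

With $\beta=g$ and $\mu=0$, the response is

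$$Y=gX+\varepsilon=\xi+G_b+g\,G^++\sigma^2g^2\xi. \tag{4.2}$$

We have $E\{X(t)\varepsilon(t)\}=\sigma^2g(t)-g(t)\sigma^2=0$, so $X(t)$ and $\varepsilon(t)$ are independent. Every cross-covariance is at most $2A$ in absolute value. The cutoff $\delta$ is chosen so that $gG^-$ still has regularity $b$.

The coarse part $G^-$ of the covariate has disappeared from (4.2). Unless two visits fall within $\delta$ of each other, the main evidence about $g$ is therefore the shift $\sigma^2g\xi$ in (4.1). That shift is observed against the rough background $G^-$, which is why $a$ replaces $b$ in (2.2).

Table 1 lists the resulting widths. Under contemporaneous orthogonality, covariates with Brownian regularity are the hardest case, and both rougher and smoother covariates allow narrower bands.

**Table 1.** Order of the minimax half-width for $\beta$ when $r=2$ and $b=1$.

| $a$ | $\mathcal P_{\rm ind}$, $\mathcal P_{\rm pre}$ | $\mathcal P_{\rm con}$ |
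|---|---|---|
| $1/4$ | $(\log n/n)^{6/11}$ | $(\log n/n)^{6/11}$ |
| $2/5$ | $n^{-1/2}\log n$ | $(\log n/n)^{6/13}$ |
| $1/2$ | $n^{-1/2}\log n$ | $n^{-2/5}$ |
| $3/4$ | $n^{-1/2}\log n$ | $(\log n/n)^{4/9}$ |
| $1$ | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |

The simulations in [6] have $a=b=1/2$. For those exponents and $r=2$, the minimax width is $n^{-2/5}$ in all three models.

## 5. Concluding remarks

Under (B1)–(B5), the rate depends on whether orthogonality holds on one side of the diagonal $s=t$ or only on the diagonal. One side is as good as full independence. Reversing time shows that either side will do.

The upper bounds use two visits per subject and the lower bounds allow any fixed $m$. The theorems therefore also hold for unequal numbers of visits between $2$ and $m$.

We have determined orders of magnitude, not sharp constants. The bands of Section 3 require $a,b,r$ and $L$ to be known, and their purpose is to establish attainability. Adaptation to the exponents, a growing number of visits, and measurement error of small variance are not treated here.

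## Appendix: Proofs of theorems

Constants $c,C$ may change from line to line, and $n$ is taken sufficiently large. Define

$$v_H(h)=h^{-1},\qquad\{h\log(1/h)\}^{-1},\qquad h^{2H-2},\qquad\log(1/h)$$

for $H<1/2$, $H=1/2$, $1/2<H<1$ and $H=1$, respectively. Direct substitution gives

$$\rho_n(H)^2\asymp v_H(h)\log n/n\qquad\text{at }h=\rho_n(H)^{1/r}. \tag{A.1}$$

### A.1. Proofs of the upper bounds

**Lemma 1.** *For every bounded measurable $G$,*

$$\int qG+\iint W(s,t)\{G(t)-G(s)\}\,ds\,dt=\int k_hG. \tag{A.2}$$

*Moreover, uniformly in $x$, and with $C$ not depending on $\kappa$,*

$$\int|q|+\iint|W|\le C\log n,\qquad\iint|W||t-s|^a\le C\kappa^a,\qquad\iint W^2\le Ch^{-2},$$

$$\int q^2+\iint W^2|t-s|^{2H}\le C_\kappa v_H(h).$$

**Proof.** The case $H<1/2$ is immediate.

If $H=1/2$, then $\int q=\int k_h=1$, which gives (A.2). On the support of $W$ we have $|t-s|\le s-x\le h^{1/2}$. The bounds follow from $\int q^2\le4/\{h\log^2(1/h)\}$ and $\int q(s)^2(s-x)\,ds=2/\log(1/h)$.

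If $H>1/2$, then (A.2) is a telescoping sum. The function $W$ is supported on $[x,x+\kappa]^2$, and summing a geometric series gives

$$|W(s,t)|\le C(h+|s-x|+|t-x|)^{-2}.$$

The three bounds in the first display of bounds follow by integration. Finally, $\int q^2\le C/\kappa$ and

$$\iint W^2|t-s|^{2H}\le C\int_0^1\frac{y^{2H+1}}{(h+y)^4}\,dy\le Cv_H(h).\qquad\square$$

**Proof of Proposition 1.** By (B3) and (B4), $\Sigma$ is Hölder with exponent $a$. Apply Chebyshev's inequality in each bin, at deviation $n^{-1/8}$, and take a union bound. With probability $1-O(n^{-1/4})$,

$$\|\tilde f-f\|_\infty+\|\tilde\Sigma-\Sigma\|_\infty\le C(n^{-1/8}+n^{-a/4})=o(1/\log n).$$

Condition on pilot estimates satisfying this bound and on all earlier updates. Put $g=\theta-\tilde\theta$, so that $e=\varepsilon+V^Tg$, and put $G=\Sigma g$.

In both models, $ES(t)=G(t)$ and $\|S(t)\|_2\le C$. In $\mathcal P_{\rm con}$, $ED(s,t)=G(t)-G(s)$. In $\mathcal P_{\rm pre}$, the vector $V(s\wedge t)$ is orthogonal to both $\varepsilon(s)$ and $\varepsilon(t)$. Also, by (B4), replacing $V(s\wedge t)$ by $V(s)$ or $V(t)$ changes a second moment by $O(|t-s|^a)$. Thus in both models

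$$ED(s,t)=G(t)-G(s)+O(|t-s|^a\|g\|_\infty).$$

The Cauchy–Schwarz inequality and (B4) give $\|V(t)\varepsilon(t)-V(s)\varepsilon(s)\|_2\le C|t-s|^{a\wedge b}$ and $\|V(s\wedge t)\{\varepsilon(t)-\varepsilon(s)\}\|_2\le C|t-s|^b$. Hence in both models

$$\|D(s,t)\|_2\le C(|t-s|^H+\|g\|_\infty).$$

By (B2) and the moment conditions on $K$, we have $\int k_hG=\Sigma(x)g(x)+O(h^r+h^a\|g\|_\infty)$. Replacing $\tilde f$ by $f$ changes $E\Psi(x)$ by at most $C\|\tilde f-f\|_\infty\|g\|_\infty\log n$. Lemma 1 now yields

$$|E\Psi(x)-\Sigma(x)g(x)|\le Ch^r+\{C\kappa^a+o(1)\}\|g\|_\infty,$$

$$E|\Psi(x)|^2\le C_\kappa v_H(h)+Ch^{-2}\|g\|_\infty^2.$$

By Chebyshev's inequality and the median device, at the $j$th update

$$|\hat\Psi(x)-E\Psi(x)|\le C\{E|\Psi(x)|^2\log n/n_j\}^{1/2}$$

with probability at least $1-n^{-3}$. Since $h\ge n^{-1/(2r)}$, we have $n_jh^2\ge cn^{\varsigma}$, so $\log n/(n_jh^2)\to0$ uniformly in $j$.

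Let $E_j$ be the uniform error after $j$ updates. By (3.1), (A.1) and a union bound over $x$ and $j$, with probability tending to one,

$$E_j\le\{C\kappa^a+o(1)\}E_{j-1}+C_\kappa2^{(J-j)/2}\rho_n(H),\qquad1\le j\le J. \tag{A.3}$$

Choose $\kappa$ so that the factor in braces is at most $c_*=2^{-1/\varsigma}\le1/4$. Then $c_*^J\le1/n$, and

$$E_J\le C/n+C\rho_n(H)\sum_{j\ge0}(\sqrt2\,c_*)^j\le C\rho_n(H).\qquad\square$$

**Proof of Proposition 2.** A subject is selected with probability at least $hd/L^2=\Lambda\log n/(nL^2)$. Given the selection indicators, the selected subjects are i.i.d., and their $T_1$ has density at least $L^{-4}/h$ on $[x,x+h]$. All expectations below are conditional on selection.

By (B4) and (B5), $E(RR^T)\succeq cI$ and $E|R|^4\le C$, with constants free of $\Lambda$. Also

$$\Delta Y=\Delta X^T\beta(T_1)+X(T_2)^T\Delta\beta+Z^T\Delta\mu+\Delta\varepsilon.$$

The last three terms have $L^2$ norm $O(d^b)$. Expanding $\beta$ at $x$ therefore gives

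$$d^{-a}\Delta Y=R^T\vartheta+e,\qquad\|e\|_2\le C(h^r+d^\gamma)\le C_\Lambda\pi_n(\gamma),$$

where the block $j=0$ of $\vartheta$ is $\beta(x)$.

Choose $k_0$ so that a group satisfies $k_0^{-1}\sum RR^T\succeq cI/2$ with probability at least $0.9$. This is possible by Chebyshev's inequality. On that event, the squared least squares error is at most $(2/c)k_0^{-1}\sum e^2$. By Markov's inequality, each group estimate is within $C_\Lambda\pi_n(\gamma)$ of $\beta(x)$ with probability at least $0.8$.

Now choose $\Lambda$ so large that, by Chernoff's bound, at least $k_0B$ subjects are selected with probability $1-n^{-3}$. The median device, a union bound over $\mathcal X$, and (3.1) finish the proof. $\square$

Propositions 1 and 2 give the upper bounds in Theorem 1, and those in Theorem 2 for $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm pre}$.

For $\mu$ in $\mathcal P_{\rm con}$, use half of the subjects to obtain $\hat\beta$ satisfying (B2) and $\|\hat\beta-\beta\|_\infty\le Cw$, where $w$ is the right side of (2.2). On the other half, run the first procedure of Section 3 with response $Y-X^T\hat\beta$, covariate $Z$, $H=b$ and $D(s,t)=S(t)-S(s)$. Now $g=\mu-\tilde\mu$, and

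$$G(t):=ES(t)=E(ZZ^T)g(t)+O(w),\qquad ED(s,t)=G(t)-G(s),$$

$$\|D(s,t)\|_2\le C(|t-s|^b+\|g\|_\infty+w).$$

Identity (A.2) applies to this $G$, and $\int|k_h|\le C$. So the proof of Proposition 1 gives (A.3) with an extra term $Cw$. The final error is at most $C\{\rho_n(b)+w\}$.

### A.2. Proofs of the lower bounds

We first bound the information in one subject. For distinct $t_1,\dots,t_m\in[0,1]$ and $y\in\mathbb R^m$, put

$$Q_H(y)=\sum_jy_j^2+\sum_{j\ne j'}\varpi_{jj'}\frac{(y_j-y_{j'})^2}{|t_j-t_{j'}|^{2H}},\qquad\varpi_{jj'}=1+\sum_{\{i,i'\}\ne\{j,j'\}}|t_i-t_{i'}|^{-1/2},$$

where the last sum is over pairs of distinct indices. Each such pair contains an index outside $\{j,j'\}$. Hence, for independent uniform times,

$$E(\varpi_{jj'}\mid t_j,t_{j'})\le C. \tag{A.4}$$

**Lemma 2.** *If $\Gamma$ is the covariance matrix of $G_H$ at $t_1,\dots,t_m$, then $y^T\Gamma^{-1}y\le CQ_H(y)$. The same bound holds for $G^-$ with $H=a<1$, uniformly in $\delta\in(0,1)$, provided that $y_j=y_{j'}$ whenever $|t_j-t_{j'}|<\delta$.*

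**Proof.** Let $s(\lambda)$ be the spectral density. Let $F$ be smooth and compactly supported with $F(t_j)=y_j$, and put $N(F)^2=\int|\hat F|^2/s$. Fourier inversion and the Cauchy–Schwarz inequality give $(z^Ty)^2\le(z^T\Gamma z)N(F)^2$ for every $z$. Hence $y^T\Gamma^{-1}y\le N(F)^2$, and it suffices to construct $F$.

Order the times and put $d_j=t_{j+1}-t_j$. Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. For $x\in[-1,1]$ and $0<d\le1$, let

$$F_{x,d}(t)=\Phi\{(t-x)/d\}-\Phi(t-2).$$

This function is bounded and supported on $[-1,3]$. The Fourier transform of its derivative is bounded by $C(1+d^2\lambda^2)^{-2}$. Therefore

$$N(F_{x,d})^2\le C\int(1+\lambda^2)^{\nu-1/2}(1+d^2\lambda^2)^{-4}\,d\lambda\le Cd^{-2\nu}.$$

For $G^-$, the integrand has the extra factor $1+\delta^2\lambda^2$, and the same bound holds if $d\ge\delta$. The interpolant

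$$F=y_1F_{-1,1}+\sum_{j<m}(y_{j+1}-y_j)F_{t_j,d_j}$$

proves both assertions when $H<1$.

Let $H=1$, so that $\nu=5/4$. Put $D_j=\min_{i\ne j}d_i$, with $D_j=1$ if $m=2$. If $d_j\ge D_j/4$, then $d_j^{-5/2}\le2d_j^{-2}D_j^{-1/2}$. Otherwise, replace $F_{t_j,d_j}$ by

$$F_{t_j,D_j}(t)+(D_j/d_j)\,\chi\{(t-t_j)/D_j\},$$

where $\chi$ is smooth, is supported on $[-1,1]$, and equals the identity on $[0,1/4]$. The values at $t_1,\dots,t_m$ are unchanged. By scaling, the squared $N$-norm of the new function is at most $C(D_j/d_j)^2D_j^{-5/2}=Cd_j^{-2}D_j^{-1/2}$. Since $D_j^{-1/2}\le\varpi_{j,j+1}$, the lemma follows. $\square$

**Three families of laws.** The times are uniform and $Z_1=1$. The other components of $Z$ are standard normal, and the components of $X$ after the first are copies of $G_a$. These extra covariates are independent of each other and of everything else, and have zero coefficients. Below, $X$, $\beta$ and $\mu$ denote first components. Each family is indexed by a function $g$, and comes with an exponent $H$ and a target width $w$.

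- **(I)** $X=G_a$ and $\varepsilon=G_b$ are independent, $\beta=g$ and $\mu=0$. Here $H=b$ and $w=\rho_n(b)\wedge\pi_n(\gamma)$.
- **(II)** $a<b$, and the law is given by (4.1)–(4.2). Here $H=a$, and $w$ is either $\rho_n(a)\wedge\pi_n(\gamma)$ or $\bar w_n$.
- **(III)** $X$ and $\varepsilon$ are as in (I), $\beta=0$ and $\mu=g$. Here $H=b$ and $w=\rho_n(b)$.

Put $h=w^{1/r}$ and $A=\tau w$, where $\tau\in(0,1)$ is a small constant. From now on, $c$ and $C$ do not depend on $\tau$. Let $\delta=A^{1/\gamma}$ in (I) and (II) when $\gamma>0$, and let $\delta=0$ otherwise.

We place $M\asymp1/\ell$ windows $I_k=[x_k-\ell,x_k+\ell]$ in $[l,u]$, with centers $4\ell$ apart. For $\omega\in\{0,1\}^M$ we take $g=\sum_k\omega_kg_k$, where $g_k$ is supported on $I_k$ and $0\le g_k\le A=g_k(x_k)$. To specify $\ell$ and $g_k$, fix a smooth $\phi$ supported on $[-1,1]$ with $0\le\phi\le1=\phi(0)$, and write

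$$\mathcal E_H(g)=\int_0^1g^2+\int_0^1\!\!\int_0^1\frac{\{g(t)-g(s)\}^2}{|t-s|^{2H}}\,ds\,dt.$$

*Ordinary bumps.* Suppose that $H<1$, or that $H=1$ and $w\le(\log n/n)^{1/2}$. Take $\ell=h$ and $g_k(t)=A\phi\{(t-x_k)/h\}$. For any $H'\in(0,1]$,

$$\mathcal E_{H'}(g_k)\le CA^2h\Big\{1+\int_0^1\min(1,y/h)^2y^{-2H'}dy\Big\}.$$

The right side is at most $CA^2/v_{H'}(h)$ for $H'<1$, and at most $CA^2$ for every $H'$. When $\delta>0$, the inequality $w\le\pi_n(\gamma)$ gives $nh\delta\le\tau\log n$.

*Logarithmic bumps.* In the remaining case $H=1$ and $w=\rho_n(1)$. If $\delta>0$, then $r\gamma/(r+\gamma)<1/2$, that is, $1-1/(2\gamma)<1/(2r)$. Choose $\eta\in(0,1/(2r))$, with $\eta>1-1/(2\gamma)$ if $\delta>0$. Put $J=\lceil\log_2(n^{-\eta}/h)\rceil\asymp\log n$, $\ell=2^Jh$ and

$$g_k(t)=\frac AJ\sum_{j=1}^J\phi\Big(\frac{t-x_k}{2^jh}\Big).$$

Then $|\hat g_k(\lambda)|\le C(A/J)\min\{\ell,|\lambda|^{-1},h^{-1}\lambda^{-2}\}$. By Plancherel's identity,

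$$\mathcal E_1(g_k)\le2A^2\ell+C\int|\lambda||\hat g_k(\lambda)|^2d\lambda\le CA^2/J.$$

The choice of $\eta$ gives $n\ell\delta\to0$.

In both cases, $\log M\asymp\log n$ and $\delta<\ell$. Using (A.1) and $w\le\rho_n(H)$, we obtain

$$n\mathcal E_H(g_k)+nA^2\ell+n\ell\delta\le C\tau\log n,\qquad\text{and}\quad nA^2\ell\log n\to0\ \text{ if }H>1/2. \tag{A.5}$$

The Hölder norm of $g$ is at most $CAh^{-r}=C\tau$, so (B2) holds for small $\tau$. It follows that (I) and (III) lie in $\mathcal P_{\rm ind}$.

For (II), integration of the spectral densities gives, with $d=|t-s|$,

$$\operatorname{var}G^+(t)\le C\delta^{2a},\qquad\|G^-(t)-G^-(s)\|_2\le C\min(d^a,\ d\,\delta^{a-1})\le C\delta^{-\gamma}d^b. \tag{A.6}$$

Since $A\delta^{-\gamma}=1$ and $g'$ is bounded, the error in (4.1) satisfies (B4). The covariate satisfies (B3)–(B5), because $\xi$ is independent of $G_a$. Thus (II) lies in $\mathcal P_{\rm con}$.

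**Reduction to a Gaussian shift.** Let $\mathcal F$ be generated by the times and the extra covariates. In (I) and (III) add the paths $X_i$ to $\mathcal F$, and in (II) add the variables $(\xi_i,G_i^+)$. The law of these variables does not depend on $\omega$.

Given $\mathcal F$, the remaining observations are Gaussian with covariance free of $\omega$. Setting $\omega_k=1$ adds the following functions, evaluated at the visit times, to their mean:

- in (I), $g_kX$ to the response;
- in (III), $g_k$ to the response;
- in (II), $\sigma^2\xi g_k$ to the covariate, and $g_kG^++\sigma^2\xi g_k^2$ to the response.

In (II), the noises in the covariate and the response are the independent processes $G^-$ and $G_b$.

After a change of variables that depends only on $\mathcal F$, the data are therefore $N(\sum_k\omega_kz_k,I)$. Here $z_k=(z_{ik})_{i\le n}$ is $\mathcal F$-measurable, with one block per subject. For each $i$, at most $m$ of the blocks $z_{ik}$ are nonzero.

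Call subject $i$ *close at $k$* if $t_{ij}\in I_k$ and $|t_{ij}-t_{ij'}|<\delta$ for some $j\ne j'$.

**Lemma 3.** *In all three families, $E[|z_{ik}|^2\,1\{i\text{ is not close at }k\}]\le C\tau\log n/n$.*

**Proof.** We apply Lemma 2 and (A.4) to each shift. In (III), the expectation is at most $C\mathcal E_b(g_k)$, and (A.5) applies.

In (I), write

$$g_k(t)X(t)-g_k(s)X(s)=X(s)\{g_k(t)-g_k(s)\}+g_k(t)\{X(t)-X(s)\}.$$

The last term vanishes unless $t\in I_k$, and then $|t-s|\ge\delta$ for a subject who is not close. So the expectation is at most

$$C\mathcal E_b(g_k)+CA^2\ell\int_\delta^1y^{-2\gamma}dy.$$

The second term is $O(A^2\ell)$ if $\gamma<1/2$. It is $O(A^2\ell\log n)$ if $\gamma=1/2$, in which case $H=b>1/2$. It is $O(\ell\delta)$ if $\gamma>1/2$, because $A=\delta^\gamma$. In each case (A.5) applies.

In (II), suppose that the subject is not close at $k$. Then $g_k$ vanishes at both points of any pair of visits less than $\delta$ apart. The second part of Lemma 2 therefore applies to the covariate shift, whose contribution is at most $C\mathcal E_a(g_k)$. By (A.6), the contribution of $g_kG^+$ is at most

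$$CA^2\delta^{2a}\ell\Big(1+\int_\delta^1y^{-2b}dy\Big)\le C(A^2\ell+\ell\delta).$$

For $b>1/2$, the last inequality uses $A^2\delta^{2a+1-2b}=\delta$. Finally, the contribution of $\sigma^2\xi g_k^2$ is at most

$$C\mathcal E_b(g_k^2)\le CA^2\mathcal E_b(g_k)\le CA^4\le CA^2\ell.$$

Again (A.5) applies. $\square$

Let $\mathcal G=\{k:|z_k|^2\le\frac14\log M\}$, and let $\omega^{(k)}$ denote $\omega$ with its $k$th coordinate changed.

**Lemma 4.** *For small $\tau$, $P(|\mathcal G|\ge M^{1/2})\ge1-C\tau-o(1)$. On this event, uniformly in $\omega$, the total variation distance between*

$$P_\omega(\cdot\mid\mathcal F)\qquad\text{and}\qquad|\mathcal G|^{-1}\sum_{k\in\mathcal G}P_{\omega^{(k)}}(\cdot\mid\mathcal F)$$

*tends to zero.*

**Proof.** Let $\mathcal C$ be the set of $k$ at which no subject is close. A given subject is close at $k$ with probability $p_k\le C\ell\delta$. By (A.5), for small $\tau$,

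$$E|\mathcal C|=\sum_k(1-p_k)^n\ge Me^{-C\tau\log n}\ge M^{3/4}.$$

The $\delta$-neighborhoods of the windows are disjoint. So being close at two different windows requires two disjoint pairs of visits, and has probability at most $C\ell^2\delta^2$. For $k\ne k'$ it follows that

$$P(k,k'\in\mathcal C)\le P(k\in\mathcal C)P(k'\in\mathcal C)\exp(Cn\ell^2\delta^2).$$

Since $n\ell^2\delta^2\to0$, Chebyshev's inequality gives $|\mathcal C|/E|\mathcal C|\to1$ in probability.

Given $k\in\mathcal C$, the subjects are independent, each conditioned on not being close at $k$. Lemma 3 gives $E(|z_k|^2\mid k\in\mathcal C)\le C\tau\log n$. Hence, by Markov's inequality,

$$P(k\notin\mathcal G\mid k\in\mathcal C)\le C\tau. \tag{A.7}$$

A second use of Markov's inequality shows that $|\mathcal C\setminus\mathcal G|\le E|\mathcal C|/2$ with probability at least $1-C\tau$. The first assertion follows.

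For the second assertion, the Cauchy–Schwarz inequality within each subject gives

$$\sum_{k,k'\in\mathcal G}|z_k^Tz_{k'}|\le\sum_i\Big(\sum_{k\in\mathcal G}|z_{ik}|\Big)^2\le m\sum_{k\in\mathcal G}|z_k|^2\le m|\mathcal G|\log M.$$

Also $|z_k^Tz_{k'}|\le\frac14\log M$ for $k,k'\in\mathcal G$. With signs determined by $\omega$, the chi-square divergence of the mixture from $P_\omega(\cdot\mid\mathcal F)$ is therefore

$$\frac1{|\mathcal G|^2}\sum_{k,k'\in\mathcal G}\big(e^{\pm z_k^Tz_{k'}}-1\big)\le\frac{M^{1/4}m\log M}{|\mathcal G|}\le\frac{m\log M}{M^{1/4}}\to0.\qquad\square$$

**Proof of the lower bounds in Theorems 1 and 2.** Fix one of the three families. Suppose that an estimator $\hat g$ has uniform error below $A/2$ on $[l,u]$, with probability at least $1-\alpha$ under every $P_\omega$. Then $\hat\omega_k=1\{\hat g(x_k)>A/2\}$ satisfies $P_\omega(\hat\omega=\omega)\ge1-\alpha$ for all $\omega$.

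On the event in Lemma 4,

$$P_\omega(\hat\omega=\omega\mid\mathcal F)+\frac1{|\mathcal G|}\sum_{k\in\mathcal G}P_{\omega^{(k)}}(\hat\omega=\omega^{(k)}\mid\mathcal F)\le1+o(1).$$

The set $\mathcal G$ does not depend on $\omega$. Hence the two terms have the same average over $\omega\in\{0,1\}^M$. Averaging and taking expectations gives

$$2(1-\alpha)\le1+C\tau+o(1),$$

which is false for small $\tau$. The minimax half-width is thus at least $A/2=\tau w/2$.

Family (I) proves the lower bound in (2.1). By inclusion, it also proves that in (2.2) when $a\ge b$. Family (II) proves the lower bound in (2.2) when $a<b$. In both families $(V,\varepsilon)$ is Gaussian, with $V(t)$ and $\varepsilon(t)$ independent.

Family (III) gives $w_n(\mu;\mathcal P)\ge c\rho_n(b)$ in all three models. This completes Theorem 2 except in $\mathcal P_{\rm con}$ with $a<b$. In that case, rewrite (4.2) as

$$Y=-g+(X+1)g+\varepsilon.$$

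This is a law in $\mathcal P_{\rm con}$ with covariate $X+1$ and intercept $\mu=-g$, and the data are equivalent to those of (II). So the lower bound for $\beta$ also applies to $\mu$. $\square$

**Proof of Theorem 3.** Use family (II) with $w=\bar w_n$. At $\omega=0$, the covariate is $G_a$ and the error is the independent process $\xi+G_b$. This law $P_0$ lies in $\mathcal P_{\rm ind}$ and depends on neither $n$ nor $\tau$. Let $P_k$ be the law with $g=g_k$.

Since $w\le n^{-r\gamma/(r+\gamma)}$, we now have $n\ell\delta\le\tau$, and so $P(k\notin\mathcal C)\le C\tau$. Together with (A.7), this gives $E(1-|\mathcal G|/M)\le C\tau$. By Lemma 4, the total variation distance between the laws of the sample under $P_0$ and under the mixture $M^{-1}\sum_kP_k$ is at most $C\tau+o(1)$.

Let $\mathcal B$ be the event that the band contains the zero function and has maximal width less than $A$. On $\mathcal B$ the band contains no $g_k$, because $g_k(x_k)=A$. Thus $\max_kP_k(\mathcal B)\le\alpha+o(1)$, and hence $P_0(\mathcal B)\le\alpha+C\tau+o(1)$.

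Under $P_0$, the band contains zero with probability at least $1-\alpha-o(1)$. Therefore

$$P_0\Big\{\sup_{l\le t\le u}(\overline\beta_n-\underline\beta_n)(t)\ge\tau\bar w_n\Big\}\ge1-2\alpha-C\tau-o(1).$$

Choose $\tau$ small enough that $C\tau\le\epsilon$. $\square$

## References

[1] Anderson, T.W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *J. Amer. Statist. Assoc.* **76** 598–606.

[2] Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

[3] Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

[4] Cai, L. and Hu, Q. (2024). From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

[5] Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39** 2330–2355.

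[6] Cao, H., Liu, W. and Zhou, Z. (2018). Simultaneous nonparametric regression analysis of sparse longitudinal data. *Bernoulli* **24** 3013–3038.

[7] Datta, A. and Stein, M.L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

[8] Fitzmaurice, G.M. (1995). A caveat concerning independence estimating equations with multivariate binary data. *Biometrics* **51** 309–317.

[9] Giles, M.B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

[10] Guan, Y., Page, G.L., Reich, B.J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* **110** 699–719.

[11] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

[12] Lai, T.L. and Small, D. (2007). Marginal regression analysis of longitudinal data with time-dependent covariates: A generalized method-of-moments approach. *J. R. Stat. Soc. Ser. B* **69** 79–99.

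[13] Lin, X. and Carroll, R.J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95** 520–534.

[14] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[15] Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

[16] Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

[17] Pepe, M.S. and Anderson, G.L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* **23** 939–951.

[18] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

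[19] Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90** 43–52.

[20] Zheng, S., Yang, L. and Härdle, W. (2014). A smooth simultaneous confidence corridor for the mean of sparse functional data. *J. Amer. Statist. Assoc.* **109** 661–673.
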